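# The Exact Worst Case Amplification of Disturbances in Chains of Bounded Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of masses, each at most $m$, is joined by identical mechanical impedances and driven at one end. At each frequency, we determine the largest gain from the driven end to an intermass displacement, over all lengths, all choices of the masses and all positions in the chain. This gives a scale free design test that is necessary and sufficient for this class of chains. When each link is a spring $k$, damper $c$ and inerter $b$ in parallel, with $0<4c^2\le k(m+b)$, the worst $\mathscr H_\infty$ norm is exactly $4\sqrt{km}/(\pi c)$. For equal masses and the canonical impedance of Pates and Yamamoto, their bound $a$ is sharp if and only if $a\le2$, and the true value is $2a/\pi$ when $a\ge6$.

## I. Introduction

We consider $N$ masses $\mu_1m,\dots,\mu_Nm$, where $\mu\in(0,1]^N$. An impedance $Z(s)$ joins each mass to the next, and joins the first to a movable point $x_0$. Write $d_i=x_{i-1}-x_i$ for the intermass displacements, and put $d_{N+1}=0$. The equations of motion are
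$$d_i-d_{i+1}=\mu_i z\,x_i\quad(1\le i\le N),\qquad z=h(s):=sZ(s)m. \tag{1}$$
Thus $F_{\mu,i}=d_i/x_0$ is a rational function of $z$. We abbreviate $F_{\mu,1}$ to $F_\mu$, and to $F_N$ for the *uniform* chain $\mu=(1,\dots,1)$. The quantities of interest are
$$\Phi(z)=\sup_{N,\mu,i}|F_{\mu,i}(z)|,\qquad \Gamma=\sup_{N,\mu,i}\|F_{\mu,i}\circ h\|_\infty,\qquad \Gamma_{\rm u}=\sup_N\|F_N\circ h\|_\infty .$$

Our main result is an exact formula for $\Phi$. For non-real $z$, the worst case occurs in the first link of a chain $(1,\dots,1,t)$, whose length and last mass are found from the first positive zero of an explicit piecewise quadratic function.

These gains measure interstorey drift in buildings and spacing errors in vehicle platoons. With the usual double integrator dynamics, the gain to the whole vector of spacing errors grows with $N$ [5]. Yamamoto and Smith [2, Theorem 7] showed that the gain to each single displacement nevertheless stays bounded in uniform chains with suitably damped passive links. The closest result to ours is the explicit bound of Pates and Yamamoto [1, Theorem 1]: for $a>0$,
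$$h(s)=h_a(s):=\frac{a^2s^2}{(1-a)s^2+2s+1}\quad\Longrightarrow\quad\Gamma_{\rm u}\le a. \tag{2}$$
They derived a pointwise design test from (2), found numerical evidence that it is conservative, and asked how this could be reduced. They later proved a lower bound [3, Theorem 1], which for $h_a$ reads $\Gamma_{\rm u}\ge2a/\pi$. Our formula leads to
$$\Gamma_{\rm u}=\begin{cases}a,&0<a\le2,\\ a/(a-1),&2\le a\le7/3,\\ 2a/\pi,&a\ge6.\end{cases} \tag{3}$$
For $7/3<a<6$ we do not find the exact value, but we lower the bound from $a$ to $3a/4$. We also show that the lower bound of [3] equals both $\Gamma_{\rm u}$ and $\Gamma$ for lightly damped spring–damper–inerter links.

The starting point is the recursion
$$F_{(\mu_1,\dots,\mu_N)}=\frac{W}{1+W},\qquad W=F_{(\mu_2,\dots,\mu_N)}+\mu_1z, \tag{4}$$
with $F=0$ for the empty chain. It follows directly from (1). It was given for uniform chains in [2], and recursions for heterogeneous chains appear in [4]. The proof of (2) traps the iterates in a single disc whose boundary passes through the origin. We keep this idea, but use a continuum of discs that depend on one another in the induction. Such arguments are related to Weyl's nested circles and to value regions for continued fractions [6], [7]. The form of our extremal chain recalls Krein's extremal strings of bounded density [8].

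## Notation

$\|G\|_\infty$ is the supremum of $|G|$ over the open right half plane, and $\mathscr{RH}_\infty$ is the set of real rational functions for which it is finite. The imaginary unit is $j$, and $\bar z$ is the conjugate of $z$. Impedance means velocity divided by force.

## II. Results

This section first gives the formula for $\Phi$, and then uses it to evaluate $\Gamma$ and $\Gamma_{\rm u}$.

Given $z$, let $Q$ be the continuous function on $[0,\infty)$ that is affine between consecutive integers and satisfies
$$Q(0)=0,\quad Q(1)=1,\quad Q(n+1)=(2+z)Q(n)-Q(n-1).$$
Put $P(\tau)=Q(\tau+1)-Q(\tau)$. For $\tau>0$, let $\mu^\tau$ be the chain $(1,\dots,1,t)$, with $t\in(0,1]$, whose entries sum to $\tau$.

**Theorem 1.** *If $z\in\mathbb C$ is not real, then $\operatorname{Re}(P(\tau)Q(\tau))$ has a least positive zero $\tau_*$, and*
$$\Phi(z)=|F_{\mu^{\tau_*}}(z)|=\left|\frac{zQ(\tau_*)}{P(\tau_*)}\right| .$$
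*Furthermore, $\Phi(z)=\infty$ for $z<0$, $\Phi(z)=2/(1+\sqrt{1+4/z})$ for $z>0$, $\Phi(0)=0$ and $\Phi(\infty)=1$.*

*Proof.* There are five stages. The first describes the chains $\mu^\tau$, and the second builds discs from them that contain every $F_\mu$. The third and fourth select the best disc and apply it to every link. In these four stages we may assume, by conjugation, that $\alpha:=\arg z\in(0,\pi)$. The fifth treats the remaining values of $z$.

*Stage 1: the chains $\mu^\tau$.* Solve (1) backwards from some $x_N\ne0$. Summation by parts gives
$$d_i\bar x_{i-1}=\sum_{l\ge i}\left(|d_l|^2+z\mu_l|x_l|^2\right). \tag{5}$$
The right side lies in the interior of the closed convex cone $\mathcal K$ generated by $1$ and $z$. Hence no $x_{i-1}$ or $d_i$ with $i\le N$ vanishes, and $0<\arg F_\mu<\alpha$.

For $\tau\le1$ we have $Q=\tau$ and $P=1+\tau z$. For $\tau\ge1$, linear interpolation of the recurrence gives
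$$Q(\tau)=Q(\tau-1)+P(\tau-1),\qquad P(\tau)=P(\tau-1)+zQ(\tau). \tag{6}$$
Comparison with (4) shows that
$$Y(\tau):=F_{\mu^\tau}=zQ(\tau)/P(\tau).$$
For integers $n\ge1$, the ratios $Q(n+1)/Q(n)=1+z/Y(n)$ and $P(n)/P(n-1)=1/(1-Y(n))$ therefore have positive imaginary part.

Take continuous branches of $\arg P$ and $\arg Q$ that start from $0$. Then $\arg P$ is strictly increasing, while $\arg Q$ is zero on $(0,1]$ and strictly increasing afterwards. By continuity from $\tau=0^+$,
$$\arg Y=\alpha+\arg Q-\arg P. \tag{7}$$
Let $\zeta+1/\zeta=2+z$ with $|\zeta|<1$. The ratio $Q(n+1)/Q(n)$ tends to the non-real number $1/\zeta$, so $\arg Q\to\infty$. Consequently there are unique $\tau_*,\tau_\circ>0$ with
$$\arg P(\tau_*)+\arg Q(\tau_*)=\pi/2,\qquad \alpha+2\arg Q(\tau_\circ)=\pi .$$
The first of these is the least positive zero of $\operatorname{Re}(PQ)$.

*Stage 2: a family of discs.* With $P$ and $Q$ evaluated at $\tau$, define
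$$\ell_\tau(F)=\operatorname{Im}(zQ^2\bar F),\qquad E_\tau(F)=\ell_\tau(F)-\operatorname{Im}(PQ)|F|^2=\operatorname{Im}\big(Q(zQ-PF)\bar F\big).$$
Note that $E_\tau(0)=E_\tau(Y(\tau))=0$. If $\tau\le\tau_\circ$, both $\ell_\tau(1)$ and $\ell_\tau(z)=|z|^2\operatorname{Im}Q^2$ are nonnegative, so $\ell_\tau\ge0$ on $\mathcal K$. We claim that
$$E_\tau(F_\mu)\ge0\quad\text{for every chain }\mu\text{ and every }\tau\in(0,\tau_\circ]. \tag{8}$$

We use induction on $N$, for all $\tau$ at once. The empty chain satisfies (8). Suppose that $F=F_{(\mu_2,\dots,\mu_N)}$ does too, and let $W=F+\mu_1z\in\mathcal K$. By (4),
$$|1+W|^2E_\tau(F_\mu)=H(W):=\ell_\tau(W)-\operatorname{Im}\big((P-zQ)Q\big)|W|^2 .$$
This is nonnegative if $\operatorname{Im}((P-zQ)Q)\le0$, which covers all $\tau\le1$. Otherwise $\tau>1$ and $H$ is concave, so it is enough to check $W=F$ and $W=F+z$. For the first,
$$H(F)=E_\tau(F)+\ell_\tau(1)|F|^2\ge0.$$
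For the second, let $P_-,Q_-$ denote the values at $\tau-1$, and use (6) to write
$$w:=zQ_--P_-F=zQ-P_-(F+z).$$
Then $H(F+z)=\operatorname{Im}\big(Qw\,\overline{(F+z)}\big)$ and $E_{\tau-1}(F)=\operatorname{Im}(Q_-w\bar F)$. Also $(F+z)/Q-F/Q_-=w/(QQ_-)$. It follows that
$$\frac{H(F+z)}{|Q|^2}=\frac{E_{\tau-1}(F)}{|Q_-|^2}+\frac{|w|^2\operatorname{Im}(QQ_-)}{|QQ_-|^2}.$$
The first term is nonnegative by induction. So is the second, because $0\le\arg Q+\arg Q_-<\pi$. This proves (8).

*Stage 3: $\tau_*<\tau_\circ$.* At $\tau_\circ$ the number $zQ^2$ is negative. With $Y_\circ=Y(\tau_\circ)$, inequality (8) therefore says that $\operatorname{Im}(1/F_\mu)\le\operatorname{Im}(1/Y_\circ)$ for every nonempty chain. Apply this to $\mu^{\tau_\circ}$ preceded by an entry $\epsilon\in(0,1]$. By (4),
$$\operatorname{Im}\frac1{Y_\circ+\epsilon z}\le\operatorname{Im}\frac1{Y_\circ}.$$
Differentiating at $\epsilon=0$ gives $\operatorname{Im}(z/Y_\circ^2)\ge0$. Since $\alpha-2\arg Y_\circ\in(-\pi,\pi)$, we get $\arg Y_\circ\le\alpha/2<\pi/2$. By (7),
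$$\arg P(\tau_\circ)+\arg Q(\tau_\circ)=\pi-\arg Y_\circ>\pi/2,$$
and so $\tau_*<\tau_\circ$.

*Stage 4: all links.* At $\tau_*$ we have $\operatorname{Im}(PQ)=|PQ|$. Put $R=|Y(\tau_*)|$ and $L=\ell_{\tau_*}/|zQ^2|$. The functional $L$ is real linear and nonnegative on $\mathcal K$. By (8),
$$|F_\mu|^2\le R\,L(F_\mu)\le R|F_\mu| ,$$
so $|F_\mu|\le R$. Now normalise $x_0=1$, and apply the first inequality to $F_{(\mu_i,\dots,\mu_N)}=d_i/x_{i-1}$. Every summand in (5) lies in $\mathcal K$, and hence
$$|d_i|^2\le R\,L(d_i\bar x_{i-1})\le R\,L(d_1\bar x_0)\le R^2 .$$
Equality holds for $\mu=\mu^{\tau_*}$ and $i=1$. Thus $\Phi(z)=R$.

*Stage 5: real $z$ and $z=\infty$.* Take $x_N=1$. If $z>0$, then $d_1\ge d_2\ge\dots\ge0$. The map (4) is increasing in both arguments, so $F_\mu\le F_N$, and $F_N$ increases to the positive root of $F^2+zF=z$. This root is the stated value.

If $z<0$, then $P$ has a zero, since otherwise $P>0$ and (6) would give $P(n)\le1+nz$ for all $n$. The step (6) is invertible, so $Q\ne0$ at that zero. The corresponding $F_{\mu^\tau}$ then has a pole at $z$.

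Finally, $x_0$ is a polynomial in $z$ of degree $N$ with constant term $1$. Each $d_i$ vanishes at $0$ and has degree $N-i+1$, and $d_1$ has the same leading coefficient as $x_0$. This gives the values at $0$ and $\infty$. ∎

For non-real $z$, the identity $PQ=\tau(1+\tau z)$ on $[0,1]$ shows that $\tau_*\ge1$ when $\operatorname{Re}z\ge-1$, and that
$$\Phi(z)=|z|/|\operatorname{Im}z|\quad\text{when }\operatorname{Re}z\le-1. \tag{9}$$

To maximise over frequency we need two estimates. In both, $\operatorname{Im}z>0$ and
$$1/z=-y-j\eta,\qquad\text{so that }\eta>0\text{ and }\operatorname{Re}z=-y/(y^2+\eta^2).$$
We normalise $d_1=1$. The conjugate of (5) then becomes
$$\frac1{F_\mu}=A+\frac Bz,\qquad A=\sum_l|d_l|^2\ge1,\qquad B=\sum_l\frac{|d_l-d_{l+1}|^2}{\mu_l}. \tag{10}$$
The first estimate is a discrete Agmon inequality. For uniform chains, its case $\phi=0$ recovers the bound of [1].

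**Lemma 1.** *Let $r>0$ and $\phi\in[0,\pi/2]$ satisfy*
$$(\eta+r\sin\phi)^2\ge4r^2(r^2+y-r\cos\phi). \tag{11}$$
*Then $\sup_N|F_N(z)|\le1/r$. If also $\operatorname{Re}z\ge-1$, then $\Phi(z)\le1/r$. Both conclusions are strict when $\phi=0$.*

*Proof.* Choose $\psi\in(0,\pi/2)$ with $\tan\psi=(\eta+r\sin\phi)/(2r^2)$. Put $u=\cos\psi$ and $v=\eta\sin\psi-y\cos\psi$. By (10),
$$1/|F_\mu|\ge\operatorname{Re}(e^{j\psi}/F_\mu)=uA+vB.$$
By (11),
$$u(v+r)-r^2\ge u\big(v+r\cos(\psi-\phi)\big)-r^2=u^2\Big(\frac{(\eta+r\sin\phi)^2}{4r^2}-r^2-y+r\cos\phi\Big)\ge0 .$$
Hence $v+r>0$, and the matrix $\begin{bmatrix}u+v-r&-v\\-v&v+r\end{bmatrix}$ is positive semidefinite. This gives $u+v\ge r$ and
$$u|d_l|^2+v|d_l-d_{l+1}|^2\ge r\big(|d_l|^2-|d_{l+1}|^2\big).$$
Summing yields $uA+vB\ge r$ for uniform chains, and for all chains if $v\ge0$.

It remains to bound $\Phi$ when $v<0$ and $\operatorname{Re}z\ge-1$. By Theorem 1 we need only consider $\mu^{\tau_*}$, where $\tau_*\ge1$. The quantity $P'Q-PQ'$ equals $-1$ on $(0,1)$ and is preserved by (6). Hence $(1/Y)'=-1/(zQ^2)$ away from the integers, and $\operatorname{Im}(1/Y)=-\eta B$ is nondecreasing on $(0,\tau_\circ]$. Since $B=1$ at $\tau=1$, we have $B\le1$ at $\tau_*$. Therefore $uA+vB\ge u+v\ge r$.

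If $\phi=0$, then $u(v+r)>r^2$. The argument then works with the same $u,v$ and a slightly larger $r$. ∎

The second estimate supplies the sharp constant. It comes from a Sturm comparison along the extremal chain.

**Lemma 2.** *If $-1\le\operatorname{Re}z<0$, then*
$$\Phi(z)^2\le\frac{16}{\pi^2}\left(\frac1y+\frac{y-1/4}{\eta^2}\right).$$

*Proof.* Write $\rho=-\operatorname{Re}z=4\sin^2(\theta/2)$ with $\theta\in(0,\pi/3]$. We will show that the chain $\mu^{\tau_*}$ has
$$B\ge\tfrac\pi2\tan(\theta/2). \tag{12}$$
This suffices, because $1/\Phi\ge\eta B$ by (10), and $\tan^2(\theta/2)=y/(4y^2+4\eta^2-y)$.

Let $\kappa=\operatorname{Re}(P(\tau_*)/Q(\tau_*))$. By (10), $\kappa=B-\rho A$. Also $\kappa\ge0$, since $\arg P(\tau_*)$ and $\arg Q(\tau_*)$ are nonnegative and sum to $\pi/2$. Extend $Q$ by zero to the negative axis. For every $\tau>0$,
$$\operatorname{Re}\frac{Q(\tau+1)+Q(\tau-1)}{Q(\tau)}\ge2\cos\theta,$$
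because the ratio is $2+z$ for $\tau\ge1$ and $1+1/\tau+z$ for $\tau<1$. Put $w_0=1+\kappa$, and $w_l=|Q(\tau_*+1-l)/Q(\tau_*)|$ for $l\ge1$. Then $w_l=|d_l|$ for $1\le l\le N$, and $w_l=0$ for $l>N$. Moreover,
$$e_l:=w_{l-1}+w_{l+1}-2w_l\cos\theta\ge0\qquad(l\ge1).$$

Let $n$ be an integer nearest to $\pi/(2\theta)$, and let $c_l=\cos((l-\frac12)\theta)/\cos(\theta/2)$. Thus $c_0=c_1=1$, and $c_l\ge0$ for $1\le l\le n$. The sequence
$$\tilde c_l=c_l-\kappa\frac{\sin((l-1)\theta)}{\sin\theta}=c_l-\frac\kappa\rho(c_{l-1}-c_l)$$
satisfies $\tilde c_{l-1}+\tilde c_{l+1}=2\tilde c_l\cos\theta$, and agrees with $w_l$ at $l=0,1$. So for $1\le l\le n$,
$$w_l-\tilde c_l=\sum_{i=1}^{l-1}e_i\frac{\sin((l-i)\theta)}{\sin\theta}\ge0 .$$
Consequently
$$w_l^2\ge2c_lw_l-c_l^2\ge c_l^2-\frac{2\kappa}\rho c_l(c_{l-1}-c_l)\ge c_l^2-\frac\kappa\rho(c_{l-1}^2-c_l^2).$$
Summing gives $A\ge\sum_{l=1}^nc_l^2-\kappa/\rho$. Write $2n\theta=\pi+\epsilon$, where $|\epsilon|\le\theta$. Then
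$$B=\kappa+\rho A\ge\rho\sum_{l=1}^nc_l^2=\tan^2(\theta/2)\left(\frac\pi\theta+\frac\epsilon\theta-\frac{\sin\epsilon}{\sin\theta}\right).$$
The sum of the last two terms in the bracket is nonnegative if $\epsilon\le0$, by concavity of the sine. If $\epsilon>0$, it is at least
$$1-\frac\theta{\sin\theta}\ge-\frac{\theta^2}{6-\theta^2}\ge-\frac{\theta^2}4\ge-\frac{\pi\theta}{12}.$$
Finally, $\pi/\theta-\pi\theta/12\ge\frac\pi2\cot(\theta/2)$, since $\cot t\le1/t-t/3$ on $(0,\pi)$. This proves (12). ∎

A spring $k>0$, damper $c>0$ and inerter $b\ge0$ in parallel give $h=ms^2/(bs^2+cs+k)$. Rescaling $s$ does not change the norms, and brings this to the form
$$h(s)=\frac{s^2}{\beta s^2+\gamma s+1}, \tag{13}$$
with $\beta=b/m$ and $\gamma=c/\sqrt{km}$. The same rescaling turns $h_a$ into (13) with $\beta=(1-a)/a^2\ge-1/4$ and $\gamma=2/a$. In both cases put $\lambda=2/(1+\sqrt{1+4\beta})$.

**Theorem 2.**

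*(i) Let $h$ be given by (13), with $\beta\ge0$ and $\gamma>0$. Then*
$$\max\{\lambda,4/(\pi\gamma)\}\le\Gamma_{\rm u}\le\Gamma\le\max\{\lambda,2/\gamma\}.$$
*If $4\gamma^2\le1+\beta$, then $\Gamma_{\rm u}=\Gamma=4/(\pi\gamma)$.*

*(ii) Let $h=h_a$. Then (3) holds, and $2a/\pi\le\Gamma_{\rm u}\le3a/4$ for $7/3<a<6$. Furthermore, $\Gamma=a$ for $0<a\le1$, and $\Gamma=\infty$ for $a>1$.*

*Proof.* We first deal with stability and the lower bounds, and then prove the upper bounds in each part.

*Stage 1: stability and lower bounds.* In the closed right half plane, $1/h=\beta+\gamma/s+1/s^2$ is real only if $1/s\ge0$, and is then at least $\beta$. So $h$ avoids $(-\infty,0)$ if $\beta\ge0$, and avoids $(-4,0)$ if $\beta\ge-1/4$. The poles of $F_{\mu,i}$ lie in the first interval by Theorem 1, and those of $F_N$ lie in the second [2, Theorem 1]. By the maximum principle, it suffices to prove the upper bounds at $s=j\omega$, $0<\omega<\infty$. With $p=1/\omega$, we have there
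$$y=p^2-\beta,\qquad\eta=\gamma p .$$

The lower bounds are from [2] and [3], and we recall the arguments. For $z\notin[-4,0]$, with $\zeta$ as before, [2, eq. (13)] states that
$$F_N=(1-\zeta)\frac{1-\zeta^{2N}}{1+\zeta^{2N+1}} .$$
At $s=\infty$ we have $\zeta=1-\lambda$, so $F_N\to\lambda$. The same limit holds for $\beta=0$, where $F_N=1$, and for $\beta=-1/4$, where $F_N=4N/(2N+1)$. Hence $\Gamma_{\rm u}\ge\lambda$.

For small $\omega$, $\zeta=\exp(-j\omega-\gamma\omega^2/2+O(\omega^3))$. Along $\omega=\pi/(2N+1)$ this gives $|1-\zeta|\sim\omega$, $1-\zeta^{2N}\to2$ and $1+\zeta^{2N+1}\sim\pi\gamma\omega/2$. Hence $\Gamma_{\rm u}\ge4/(\pi\gamma)$.

*Stage 2: part (i).* If $\operatorname{Re}z\le-1$, then $y^2+\eta^2\le y\le p^2$, and (9) gives $\Phi\le1/\gamma$. So assume $\operatorname{Re}z>-1$. The number $r=\min\{1/\lambda,\gamma/2\}$ satisfies $r^2-r\le\beta$, and therefore satisfies (11) with $\phi=0$. This proves the general upper bound.

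Now let $4\gamma^2\le1+\beta$. If
$$y(\beta+\tfrac14)\ge\gamma^2p^2, \tag{14}$$
then $y>0$, and Lemma 2 gives
$$\Phi^2\le\frac{16}{\pi^2}\,\frac{\beta+y}{\gamma^2p^2}=\frac{16}{\pi^2\gamma^2}.$$
If (14) fails, then $p^2(\beta+\frac14-\gamma^2)<\beta(\beta+\frac14)$. Since $\beta+\frac14-\gamma^2\ge3\beta/4$, this forces $\beta>0$. For $r=\pi\gamma/4$ and $\phi=0$, condition (11) reads $(1-4/\pi^2)p^2\le\beta+r-r^2$. As $1-4/\pi^2<3/5$, it is enough to show that
$$\frac35\,\frac{\beta(\beta+\frac14)}{\beta+\frac14-\gamma^2}\le\beta+\frac{\pi\gamma}4-\frac{\pi^2\gamma^2}{16}\qquad\text{for }0\le\gamma\le\tfrac12\sqrt{1+\beta}.$$
The left side is convex in $\gamma$ and the right side is concave, so we check the endpoints. The case $\gamma=0$ is clear. At the other endpoint the left side is $0.2+0.8\beta$. The right side is at least $\beta+0.39-0.16(1+\beta)=0.23+0.84\beta$. Lemma 1 now completes part (i).

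*Stage 3: part (ii).* Here $\lambda=a$ for $a\le2$, and $\lambda=a/(a-1)$ for $a\ge2$, so Stage 1 gives all the lower bounds. For $a\le1$, part (i) gives $\Gamma=a$. For $a>1$, $h(s)$ is negative for large real $s$, so $\Gamma=\infty$ by Theorem 1. For $a\le2$, the upper bound on $\Gamma_{\rm u}$ is (2).

Let $a\ge6$. Then $y>p^2$ and $\beta+\frac14=(a-2)^2/(4a^2)\ge\gamma^2$. Hence (14) holds, and Lemma 2 settles the case $\operatorname{Re}z\ge-1$ as above. If $\operatorname{Re}z<-1$, then $y<1$ and so $p<1$. Take $r=\pi\gamma/4$, for which $r^2-\beta\le\frac14$. Since $8/\pi+16/\pi^2>4$,
$$(\eta/r+1)^2=(1+4p/\pi)^2\ge1+4p^2\ge4(r^2+y).$$
This is (11) with $\phi=\pi/2$. Therefore $\Gamma_{\rm u}\le4/(\pi\gamma)=2a/\pi$.

Finally let $2\le a<6$, and put $r=\min\{1-1/a,\,4/(3a)\}$. We must show that $\Gamma_{\rm u}\le1/r$. We have $r\le4/7$ and $\eta\ge\eta_0:=3rp/2$. Also $r^2-r\le\beta$, because $1/a\le r\le1-1/a$.

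If $p^2\le7/4$, take $\sin\phi=p/\sqrt2$. Then $\cos\phi>1/3$, so $r(1-\cos\phi)\le3p^2/14$. Hence
$$4(r^2+y-r\cos\phi)\le4p^2+4r(1-\cos\phi)\le\tfrac{34}7p^2<\big(\tfrac32+\tfrac1{\sqrt2}\big)^2p^2 ,$$
and (11) holds.

If $p^2\ge7/4$, then $y>1$, so Lemma 2 applies. The function $1/y+(y-\frac14)/\eta_0^2$ increases for $y\ge\eta_0$, and $\eta_0\le p\le y\le p^2+\frac14$. Therefore
$$r^2\Phi^2\le\frac{16}{\pi^2}\left(\frac{r^2}{p^2+\frac14}+\frac49\right)\le\frac{16}{\pi^2}\left(\frac8{49}+\frac49\right)<1 .$$
This completes the proof. ∎

## III. Discussion

### A. What does an exact gain offer the designer?

Suppose that a link must work in chains of any length, and that only an upper bound on the masses is known. Theorem 1 reduces this specification, without loss, to a test on one frequency response.

**Corollary 1.** *Let $h$ be real rational and non-constant, and let $V\in\mathscr{RH}_\infty$ be a weight. The following are equivalent.*

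1. *For all $N$, $\mu\in(0,1]^N$ and $i$, we have $F_{\mu,i}\circ h\in\mathscr{RH}_\infty$ and $\|V\cdot(F_{\mu,i}\circ h)\|_\infty\le1$.*
2. *The function $h$ avoids $(-\infty,0)$ on the closed right half plane, including $s=\infty$, and $|V(j\omega)|\,\Phi(h(j\omega))\le1$ for all real $\omega$.*

*Proof.* By Theorem 1 and Stage 5 of its proof, the poles of the functions $F_{\mu,i}$ together fill exactly $(-\infty,0)$. So the two stability conditions agree. Given stability, apply the maximum principle and exchange the suprema. ∎

To evaluate $\Phi(z)$, run (6) until the quadratic $\operatorname{Re}(PQ)$ first has a positive root in the current unit interval. If the gain test fails at a non-real $z$, this also exhibits a chain that violates the specification.

As an example, take spring–damper links with $k$ and $m$ given, and require $\Gamma\le\Gamma_0$, where $\Gamma_0\ge8/\pi$. By Theorem 2(i), the smallest admissible damper is exactly
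$$c=\frac{4\sqrt{km}}{\pi\Gamma_0}.$$
The answer is the same if the masses are known to be equal, so in this range robustness to lighter masses costs nothing.

### B. How much conservatism has been removed?

The design test in [1, Corollary 1] uses the bound $\sup_N|F_N(z)|\le f(z)$, where $f(z)$ is the least $a$ for which the frequency response of $h_a$ passes through $z$. For $\operatorname{Im}z>0$, the number $r=1/f(z)$ satisfies (11) with equality and $\phi=0$. Lemma 1 and conjugation therefore give
$$\sup_N|F_N(z)|\le\Phi(z)<f(z)\qquad(z\notin\mathbb R,\ \operatorname{Re}z\ge-1).$$
In this region the new bound is strictly smaller, although it covers unequal masses and every link. For example, at $z=j$ we have $\tau_*=(5+\sqrt{13})/6$, and
$$|F_2|=\frac{\sqrt5}{3}\approx0.745,\qquad\Phi=\frac{1+\sqrt{13}}{6}\approx0.768,\qquad f\approx0.862 .$$
Along (13), the same equality in (11) shows that $f(h(j\omega))\to2/\gamma$ as $\omega\to0$. The test in [1] thus asks for at least $\pi/2$ times the damping found in the example above.

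For $\operatorname{Re}z<-1$, the worst chain is a single light mass, and $\Phi$ can exceed $f$. If the masses are known to be equal, Lemma 1 still gives a bound strictly below $f$ at every non-real point. We do not claim that $\Phi(z)$ equals the supremum over uniform chains alone.

## IV. Conclusion

For chains with identical links and masses at most $m$, the worst gain from the movable point to an intermass displacement has been determined at every frequency. For spring–damper–inerter links with $0<4c^2\le k(m+b)$, it shows that the lower bound of [3] is exact. For uniform chains with the canonical impedance of [1], it leads to the sharp constant whenever $a\le7/3$ or $a\ge6$. The exact value between these ranges remains open.
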